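# Certificate-sensitive computation of the nadir point for multiobjective discrete optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of single-objective subproblems needed to compute a nadir value by the length of the shortest proof of that value on the given instance. The number $p\ge3$ of objectives is fixed, objective values are integers in a range of size $2^L$, and the feasible set is accessed only through subproblems that return one solution each. Suppose that $n$ subproblems with bounds on the objectives suffice to prove that the nadir value is not exceeded. Our first algorithm obtains such a proof with $O(nL\log^{6p+1}(2nL))$ of them. If no dominated outcome ties with the nadir value, it also terminates within this bound. A second algorithm, which uses disjunctive constraints, has a similar guarantee against proofs by arbitrary subproblems. For subproblems with bounds on the objectives, we show that the factor $L$ is necessary and that the exponent of the logarithm must grow linearly with $p$.

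**Keywords** Nadir point · Multiobjective discrete optimization · Instance optimality · Certificates

## 1 Introduction

The nadir point of a multiobjective problem records the worst value of each objective over the efficient set. It is used to normalize objectives and to guide interactive methods. With three or more objectives, exact methods for discrete problems find it by solving a sequence of single-objective subproblems, and the length of this sequence is the usual measure of their effort.

Ehrgott and Tenfelde-Podehl [7] reduce the computation to problems with $p-1$ objectives. Kirlik and Sayın [12] obtain each component by an exhaustive search of a $(p-2)$-dimensional space. They prove that their algorithm, NPDA, is correct and finite, with at most $(N+1)^{p-2}$ rectangles when $N$ nondominated points are generated. Let $N_k$ be the number of nondominated points after objective $k$ is deleted. Combining [7] with the enumeration method of Klamroth, Lacour and Vanderpooten [13] gives $O(N_k^{\lfloor (p-1)/2\rfloor})$ subproblems for component $k$. This is the best published bound that we know.

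Other exact methods are due to Köksalan and Lokman [14], Özpeynirci [15], and Zheng and Wang [18]. Algorithms for optimization over the efficient set also apply, including those of Jorge [10], Boland, Charkhgard and Savelsbergh [4], and Tamby and Vanderpooten [17]. To our knowledge, none of these has a guarantee relative to the effort that the given instance requires.

We give such a guarantee for fixed $p$ and $L$-bit integer objective values. Our algorithms prove the exact upper bound on a nadir component within a factor $L\log^{O(p)}(2nL)$ of the length $n$ of the shortest proof. In the absence of ties, they also stop within that effort. No exact method, even one designed for the instance at hand, can then save more than this factor while using the same class of subproblems. The gain over enumeration can be exponential in $L$.

Several ideas come from elsewhere. Instance optimality goes back to Fagin, Lotem and Naor [9], and was studied for the approximation of convex Pareto curves in [6]. The closest technique is that of Abo Khamis, Ngo, Ré and Rudra [1], who evaluate database joins by covering a grid with dyadic boxes and compare the work with a smallest box certificate. Related arguments occur in online hitting set [8]. A fixed dyadic decomposition would lose a factor $L^{\Theta(p)}$ here. We reduce this to a single factor $L$ by bisecting coordinates on demand, as in query learning [2], and organizing the resulting values by the logarithmic method of Bentley and Saxe [3]. One of our lower bounds uses boxes of equal volume and different shapes, a device from range searching [5].

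Section 2 fixes the model. Section 3 characterizes short proofs and develops a rounding rule. Section 4 gives the algorithms, Section 5 contains a comparison and the lower bounds, and Section 6 concludes.

## 2 Notation and definitions

We minimize $f=(f_1,\dots,f_p)$ over $\mathcal X$, where $p\ge3$. Implied constants depend only on $p$, and logarithms are binary. We assume that the set of outcomes satisfies
$$\emptyset\ne\mathcal Y=f(\mathcal X)\subseteq\Gamma=\{0,\dots,M-1\}^p,\qquad M=2^L,\quad L\ge1,$$
with $M$ known. For bounded integer-valued objectives this is arranged by minimizing and maximizing each objective and translating.

A point $a$ *dominates* $z$ if $a\le z$ and $a\ne z$. The nondominated outcomes form $\mathcal Y_{ND}$, and $y^N_k=\max\{y_k:y\in\mathcal Y_{ND}\}$. A *box* is a set $[l,u]=\{z\in\Gamma:l\le z\le u\}$. We write $e_j$ for the $j$th unit vector and $z_{-k}$ for $z$ without its $k$th coordinate.

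We fix $k$ throughout; the nadir point is obtained by treating each $k$ in turn. Let $\succ$ be the lexicographic order that compares coordinate $k$ first and then the other coordinates in index order. Let $y^*$ be the $\succ$-largest nondominated outcome, so that $y^*_k=y^N_k$. The set $\Gamma_w=\{z\in\Gamma:z\succ w\}$ is a union of at most $p$ boxes.

The *bound $w$* is the statement $\mathcal Y_{ND}\cap\Gamma_w=\emptyset$. It holds exactly when $w\succeq y^*$. Let $w^N$ have $k$th coordinate $y^N_k$ and all other coordinates $M-1$. The bound $w^N$ says that no nondominated outcome has $k$th coordinate above $y_k^N$. An instance is *tie-free* if no dominated outcome has $k$th coordinate equal to $y^N_k$.

**Definition 1** A *subproblem* consists of a set $D\subseteq\Gamma$ and a function $g:\Gamma\to\mathbb R$. A valid answer is one minimizer of $g$ over $\mathcal Y\cap D$, or the report that this set is empty. In a *box subproblem*, $D$ is a box and $g(y)=\pm y_j$ for some $j$.

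Box subproblems include the $\varepsilon$-constraint problems. A lexicographic problem over a box takes at most $p$ of them.

**Definition 2** A list of subproblems with their answers *proves* a statement if the statement holds for every nonempty $\mathcal Y'\subseteq\Gamma$ for which the answers are valid. An *exact method* accesses $\mathcal Y$ only through subproblems and returns $y^N_k$ for every $\mathcal Y$ and all valid answers. It may be randomized, but it never errs.

Every completed run of an exact method therefore proves the bound $w^N$.

**Definition 3** A box is *void* if it contains no outcome, or if its lower corner is dominated by an outcome. For $w\succeq y^*$:

- $\kappa(w)$ is the least number of void boxes that cover $\Gamma_w$;
- $\tau(w)$ is the least size of a set $T\subseteq\mathcal Y$ such that every outcome in $\Gamma_w$ is dominated by a member of $T$.

A void box contains no nondominated outcome, and its subboxes are void. The box $\{z\}$ is void exactly when $z\notin\mathcal Y_{ND}$. Whether $[l,u]$ is void is decided by at most $p+1$ box subproblems, on $[l,u]$ and on the boxes $[0,l-e_j]$.

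Our bounds are expressed through
$$\Phi_e(c)=(c+1)\,L\,\log^e\bigl(2(c+1)L\bigr).$$

## 3 Theoretical background

We use the following observation, which also underlies the dimension reductions in [7,12]:
$$a\in\mathcal Y_{ND},\quad z\succ y^*,\quad a_{-k}\le z_{-k}\quad\Longrightarrow\quad a\text{ dominates }z.\tag{1}$$
Indeed, $a_k\le y^N_k\le z_k$ and $a\preceq y^*\prec z$.

We also use one published result [11; 13, Sect. 5.1]. For a set $P$ of $n$ points in a fixed dimension $q\ge2$, the *search region* $\{z:a\not\le z\text{ for all }a\in P\}$ is a union of $O((n+1)^{\lfloor q/2\rfloor})$ open lower orthants.

**Lemma 1** *Let $w\succeq y^*$.*

*(a) The outcomes returned in any proof of the bound $w$ dominate every outcome in $\Gamma_w$. Hence the proof has at least $\tau(w)$ subproblems.*

*(b) The shortest proof of the bound $w$ by box subproblems has length between $\kappa(w)/(p+1)$ and $\kappa(w)$.*

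*(c) $\tau(w)\le N_k$ and $\kappa(w)=O\bigl((\tau(w)+1)^{\lfloor (p-1)/2\rfloor}\bigr)$.*

*(d) On a tie-free instance, $\tau(y^*)=\tau(w^N)$ and $\kappa(y^*)\le\kappa(w^N)+p$.*

*Proof* (a) Let $S$ be the set of returned outcomes and let $b\in\mathcal Y\cap\Gamma_w$. The answers are valid for $S\cup\{b\}$, because this set contains $S$ and lies in $\mathcal Y$. So $b$ is dominated within it.

(b) Consider a proof of length $n$ with returned outcomes $S$. Each answer exhibits a box without outcomes: either all of $D$, or the part of $D$ where $g$ is below the optimal value. If $z\in\Gamma_w$ lies in none of these $n$ boxes, the answers are valid for $S\cup\{z\}$. Some $a\in S$ then dominates $z$. The grid points dominated by $a$ are covered by at most $p$ void boxes, with lower corners $a+e_j$. Thus $\kappa(w)\le(p+1)n$.

Conversely, one subproblem proves that a given void box is void. It is posed either on the box itself or on a single outcome that dominates its lower corner.

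(c) For each of the $N_k$ minimal elements of $\{y_{-k}:y\in\mathcal Y\}$, take the outcome with that projection and least $k$th coordinate. These outcomes are nondominated, and by (1) they dominate every outcome in $\Gamma_w$. So $\tau(w)\le N_k$.

Now let $T$ attain $\tau(w)$. We may assume $T\subseteq\mathcal Y_{ND}$. The points dominated by $T$ are covered by $p|T|$ void boxes. By (1), the other points of $\Gamma_w$ are exactly those whose projection lies in the search region of $\{a_{-k}:a\in T\}$. None of them is an outcome. Intersecting the cylinders over the orthants of this region with the boxes that form $\Gamma_w$ gives the required cover.

(d) The set $\Gamma_{y^*}\setminus\Gamma_{w^N}$ is a union of at most $p$ boxes. An outcome in it would be dominated and would have $k$th coordinate $y^N_k$. So it contains none. ∎

The algorithms must compete with a cover that they do not know. The next lemma lets them do so by solving subproblems at a few roundings of the current point. Put $\lambda_r=1+\lfloor\log(r+1)\rfloor$.

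**Lemma 2** *Let $d\ge1$ be fixed, and let $b^1,b^2,\dots\in\Lambda=\{0,\dots,M-1\}^d$ arrive one per round. There is a deterministic polynomial-time rule that computes a set $E_r\subseteq\Lambda$ from $b^1,\dots,b^r$ and has the following properties.*

*(i) $b^r\in E_r$, every $\varepsilon\in E_r$ satisfies $\varepsilon\le b^r$, and $|E_r|\le(\lambda_r^2+1)^d$.*

*(ii) Call round $r$ **new for** $a\in\Lambda$ if $a\le b^r$ and no $\varepsilon\in E_1\cup\dots\cup E_{r-1}$ satisfies $a\le\varepsilon\le b^r$. For every $a$ and $R$, at most $3dL\lambda_R^{d+1}$ of the first $R$ rounds are new for $a$.*

*Proof* **The rule.** For each coordinate $j$, keep a partition of $\{0,\dots,M-1\}$ into intervals, initially a single one. Keep also a list of *marks*, initially $g_0=M-1$.

In round $r$, consider the interval containing $b^r_j$. If it has more than one element, bisect it and let $g_r$ be the right end of its left half. Otherwise put $g_r=b^r_j$. The values of the marks are thus exactly the right ends of the current intervals.

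Split the indices $0,\dots,r$ into consecutive *blocks* whose sizes are the powers of two in the binary expansion of $r+1$, largest first. There are at most $\lambda_r$ blocks. As $r$ grows, the block containing a given index changes only by growing to a larger power of two.

In a block of size $2^s$, sort the marks as $v_1\le\dots\le v_{2^s}$, and let $i$ be the number of them that are at most $b^r_j$. Select $v_t$ for every positive $t$ of the form $2^e\lfloor i/2^e\rfloor$ with $0\le e\le s$. Let $E_{r,j}$ consist of $b^r_j$ and the marks selected in all blocks, and put $E_r=\prod_jE_{r,j}$. Since $s+1\le\lambda_r$, property (i) holds.

**Exceptional rounds and phases.** Fix $a$ and $R$. Call a round *exceptional* if, for some $j$, it bisects the interval containing $a_j$. There are at most $dL$ exceptional rounds.

In each round, after the bisections, let $h_j$ be the right end of the interval containing $a_j$. Define the *state* of coordinate $j$ as the pair formed by the first index of a mark with value $h_j$ and the block containing that index. The value $h_j$ changes at most $L$ times. While it is constant, the index lies in at most $\lambda_R$ successive blocks. Hence the first $R$ rounds split into at most $d(L+1)\lambda_R$ consecutive *phases*, in each of which all $d$ states are constant.

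**New rounds in one phase.** Fix a phase and a coordinate $j$. Let $v_1\le\dots\le v_{2^s}$ be the marks of the block in its state, and fix $i_0$ with $v_{i_0}=h_j$. Put
$$U_j=\{v_t:\ t=2^e\lceil i_0/2^e\rceil,\ 0\le e\le s\}.$$
This set has at most $\lambda_R$ elements, each at least $a_j$.

Let $r$ be a nonexceptional round of the phase with $a\le b^r$. The interval containing $a_j$ is not bisected in this round. So it either lies to the left of $b^r_j$ or equals $\{b^r_j\}$. In both cases $h_j\le b^r_j$, and the number $i$ used by the rule in this block satisfies $i\ge i_0$.

Take the largest $e$ such that $[i_0,i]$ contains a multiple $t$ of $2^e$. Then $e\le s$. This multiple is unique, since one of any two consecutive multiples is divisible by $2^{e+1}$. Therefore
$$t=2^e\lceil i_0/2^e\rceil=2^e\lfloor i/2^e\rfloor,$$
and $v_t\in U_j\cap E_{r,j}$.

It follows that $E_r$ contains some $\varepsilon\in\prod_jU_j$, and $a\le\varepsilon\le b^r$. If two rounds yield the same $\varepsilon$, the later one is not new for $a$. Thus a phase has at most $\lambda_R^d$ nonexceptional new rounds. The total is at most
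$$dL+d(L+1)\lambda_R^{d+1}\le3dL\lambda_R^{d+1}.\qquad∎$$

**Remark 1** Suppose that each of the first $R$ rounds is new for one of $c$ fixed vectors. Then $R\le3dcL\lambda_R^{d+1}$. Since $\lambda_R^{d+1}=O(\sqrt{R+1})$, we get $\lambda_{R+1}=O(\log(2(c+1)L))$. Consequently
$$R=O(\Phi_{d+1}(c)),\qquad\sum_{r=1}^{R+1}|E_r|=O(\Phi_{3d+1}(c)).\tag{2}$$

## 4 Finding a nadir value

### 4.1 An algorithm with box subproblems

Encode a box by
$$\langle l,u\rangle=(l,(M-1)\mathbf 1-u)\in\{0,\dots,M-1\}^{2p}.$$
Then $[l',u']\subseteq[l,u]$ exactly when $\langle l,u\rangle\le\langle l',u'\rangle$. Every vector $\varepsilon\le\langle z,z\rangle$ in this grid encodes a box containing $z$. We apply Lemma 2 with $d=2p$.

**Algorithm 1**

*Step 0.* Set $\mathcal V=\emptyset$ and $r=1$.

*Step 1.* Let $z^r$ be the $\succ$-largest point of $\Gamma$ that lies in no box of $\mathcal V$. Give $b^r=\langle z^r,z^r\rangle$ to the rule of Lemma 2.

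*Step 2.* Test every box encoded in $E_r$, and add the void ones to $\mathcal V$.

*Step 3.* If $\{z^r\}$ is not void, return $z^r$. Otherwise increase $r$ by one and go to Step 1.

Step 1 solves no subproblem. Each coordinate $z^r_j$ is either $M-1$ or $l_j-1$ for some $[l,u]\in\mathcal V$, because $z^r+e_j$ is covered whenever it lies in $\Gamma$. For fixed $p$, the step therefore takes time polynomial in $|\mathcal V|$ and $L$.

**Theorem 1** *For every $w\succeq y^*$, Algorithm 1 has proved the bound $w$ after $O(\Phi_{6p+1}(\kappa(w)))$ box subproblems. It returns $y^*$ after $O(\Phi_{6p+1}(\kappa(y^*)))$ box subproblems.*

*Proof* No void box contains $y^*$, so $z^r$ exists and $z^r\succeq y^*$. If $z^r\succ y^*$, then $\{z^r\}$ is void and is added to $\mathcal V$. If $z^r=y^*$, the algorithm stops. Thus the points $z^r$ decrease strictly until $y^*$ is returned.

Let $1,\dots,R$ be the rounds with $z^r\succ w$. After them, $\mathcal V$ covers $\Gamma_w$, and the answers prove the bound $w$.

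Fix a cover of $\Gamma_w$ by $\kappa(w)$ void boxes. Let $r\le R$, and let $[l,u]$ be a box of this cover containing $z^r$. Suppose that an earlier round tested an $\varepsilon$ with $\langle l,u\rangle\le\varepsilon\le b^r$. The box encoded by $\varepsilon$ lies in $[l,u]$, so it is void and was added to $\mathcal V$. It also contains $z^r$, which contradicts Step 1. Hence round $r$ is new for $\langle l,u\rangle$.

Each test takes at most $p+1$ subproblems, so (2) gives the first claim. For $w=y^*$, round $R+1$ is the last, and (2) gives the second. ∎

### 4.2 An algorithm that competes with arbitrary subproblems

Fix $m\ne k$, and let $\bar y$ denote $y$ without coordinates $k$ and $m$. For $\varepsilon\in\mathbb Z^{p-2}$, the two-stage programs of [12] first minimize $y_m$ over the outcomes with $\bar y\le\varepsilon$. They then minimize $\sum_jy_j$ among the optimal outcomes. The result is nondominated, since an outcome dominating it would be optimal in the first stage and better in the second.

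We combine these programs with a master problem of the kind used by Jorge [10]. Lemma 2 is applied with $d=p-2$.

**Algorithm 2**

*Step 0.* Set $S=\emptyset$ and $r=1$.

*Step 1.* Find the $\succ$-largest outcome $z^r$ such that $a\not\le z^r$ for all $a\in S$. If none exists, or if some member of $S$ is $\succ z^r$, return the $\succ$-largest member of $S$.

*Step 2.* Give $b^r=\bar z^r$ to the rule of Lemma 2. Solve the two-stage programs for every $\varepsilon\in E_r$, and add the resulting outcomes to $S$. Increase $r$ by one and go to Step 1.

Step 1 is one subproblem in the sense of Definition 1. For an integer linear program, its constraints can be written with $p$ binary variables per member of $S$ [16].

**Theorem 2** *For every $w\succeq y^*$, Algorithm 2 has proved the bound $w$ after $O(\Phi_{3p-5}(\tau(w)))$ subproblems. It returns $y^*$ after $O(\Phi_{3p-5}(\tau(y^*)))$ subproblems.*

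*Proof* We always have $S\subseteq\mathcal Y_{ND}$, and the points $z^r$ do not increase. While $y^*\notin S$, the outcome $y^*$ is feasible in Step 1, so $z^r\succeq y^*$ and the algorithm continues. Hence it can only return $y^*$.

If $z^r=y^*$, the choice $\varepsilon=\bar y^*\in E_r$ yields a nondominated $a$ with $a_{-k}\le y^*_{-k}$. Since also $a_k\le y^*_k$, we have $a=y^*$, and the next execution of Step 1 stops. If $z^r\prec y^*$, then $y^*\in S$ and the algorithm stops at once.

Let $T$ attain $\tau(w)$. Consider a round with $z^r\succ w$, and let $a\in T$ dominate $z^r$. Suppose that an earlier round used an $\varepsilon$ with $\bar a\le\varepsilon\le\bar z^r$. Then $a$ was feasible for the first stage, so that round added to $S$ a point $a'$ with
$$\bar a'\le\varepsilon\le\bar z^r,\qquad a'_m\le a_m\le z^r_m.$$
By (1), $a'$ dominates $z^r$, which contradicts Step 1. Hence round $r$ is new for $\bar a$.

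By (2), the rounds with $z^r\succ w$, together with one further round, use $O(\Phi_{3p-5}(\tau(w)))$ subproblems. The next answer in Step 1 after the rounds with $z^r\succ w$ shows that every outcome in $\Gamma_w$ is at least some member of $S$. No member of $S$ lies in $\Gamma_w$, so the bound $w$ is proved. Taking $w=y^*$ gives the second claim. ∎

Lemma 1 turns these theorems into a comparison with every exact method.

**Corollary 1** *On a given instance, let $n_{\rm box}$ and $n_{\rm any}$ be the lengths of the shortest proofs of the bound $w^N$ by box subproblems and by arbitrary subproblems. Every exact method using the respective class solves at least that many subproblems on this instance.*

*(a) Algorithm 1 proves the bound $w^N$ with $O(\Phi_{6p+1}(n_{\rm box}))$ box subproblems. For $p\le4$, the same holds with $n_{\rm any}$ in place of $n_{\rm box}$.*

*(b) Algorithm 2 proves the bound $w^N$ with $O(\Phi_{3p-5}(n_{\rm any}))$ subproblems.*

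*(c) If the instance is tie-free, both algorithms terminate within these bounds.*

*Proof* Lemma 1(a) and (b) give $\tau(w^N)\le n_{\rm any}$ and $\kappa(w^N)\le(p+1)n_{\rm box}$. For $p\le4$, Lemma 1(c) gives $\kappa(w^N)=O(n_{\rm any}+1)$. Apply Theorems 1 and 2, using Lemma 1(d) for part (c). ∎

**Remark 2** By Lemma 1(c), $\kappa(y^*)=O(N_k^{\lfloor(p-1)/2\rfloor})$ on every instance, with or without ties. Alternating Algorithm 1 with the enumeration method of [13], applied to the $p-1$ objectives other than $k$, attains the smaller of the two bounds up to a constant factor. The earlier worst-case guarantee is thus retained.

## 5 Comparison and lower bounds

### 5.1 Comparison with earlier schemes

Let $p=k=3$, and let $\mathcal Y$ consist of
$$a^i=(2i,\,n-i,\,0),\qquad c^i=(2n,\,n-i,\,n+1-i),\qquad i=0,\dots,n.$$
The points $a^i$ are nondominated, and $a^n$ dominates every $c^i$. So $y^N_3=0$, the instance is tie-free, and $\tau(y^*)=1$. Both of our algorithms use $O(\log n\,(\log\log n)^{O(1)})$ subproblems.

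Consider an exact method whose subproblems minimize nondecreasing functions under upper bounds on the objectives. This class contains NPDA, with $M$ as its initial overestimate, because the equality in its second stage can be written as an upper bound. It also contains the method of [7] with an $\varepsilon$-constraint enumeration. If such a method never receives some $a^i$, then replacing $a^i$ by $a^i+e_3$ keeps all answers valid and changes the nadir value. The method therefore needs at least $n+1$ subproblems.

Maximizing $f_3$ and cutting does not suffice either, if each cut is made at the dominating outcome of least coordinate sum. For $c^i$ that outcome is $a^i$, which removes $c^j$ only for $j\le i$. This scheme takes $n+1$ iterations.

### 5.2 The role of ties

The assumption in Corollary 1(c) cannot be dropped for any deterministic method. Let $p=k=3$ and
$$\mathcal Y^0=\{(i,n-i,t):0\le i\le n,\ t\in\{0,1\}\}.$$
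By Lemma 1(a), an exact method solves at least $n+1$ subproblems on $\mathcal Y^0$. Some $(s,n-s,0)$ is missing from its first $n$ answers. These answers remain valid when that point is deleted, so the method also needs more than $n$ subproblems on the smaller instance.

There, however, five box subproblems prove that $y^N_3=1$. One maximizes $y_3$, and at most four verify that $(s,n-s,1)$ is a nondominated outcome. With ties, finding an outcome that attains the nadir value can thus be much harder than verifying it.

### 5.3 The factor $L$ is necessary

In the next two theorems we choose which optimal outcome a subproblem returns.

**Theorem 3** *Let $p\ge3$ and $L\ge4$. For every exact method with box subproblems, there is a tie-free instance with $\tau(y^*)=1$ and $\kappa(y^*)=O(1)$ on which it solves $\Omega(L)$ subproblems in expectation.*

*Proof* Take $k=3$ and set all coordinates after the third to zero; we omit them from the notation. Let $h=\lfloor L/4\rfloor$ and $I_0=\{0,\dots,14^h-1\}$. To obtain $I_{i+1}$, cut $I_i$ into 14 equal intervals and choose one of the 12 inner ones uniformly at random. Then $I_h=\{s\}$ for some $s$.

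For $i<h$ and $I_i=[\alpha,\beta]$, let *frame $i$* consist of
$$(\alpha,\beta,\alpha),\qquad(\beta,\alpha,\alpha),\qquad(\beta,\beta,\beta).$$
The outcomes are the points of all frames and $(s,s,s)$. Always $\alpha<s<\beta$. Hence $(s,s,s)$ is nondominated, and it dominates every other outcome whose third coordinate is at least $s$. So $y^N_3=s$, the instance is tie-free, and $\tau(y^*)=1$. Lemma 1(c) gives $\kappa(y^*)=O(1)$.

Answer each subproblem by an optimal outcome from the earliest possible frame, breaking remaining ties by a fixed rule. Before answering, reveal further intervals $I_i$ in order. Stop when a newly revealed interval contains none of the six bounds of the box on the first three coordinates, or when all intervals are revealed. Each new interval avoids these bounds with conditional probability at least $1/2$. So a subproblem reveals at most two intervals in expectation.

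The revealed intervals determine the answer. To see this, suppose the last one is $I_i$ with $i<h$. The box either contains the cube $I_i^3$ or is disjoint from it. All outcomes not yet revealed lie in this cube, and frame $i$ attains the minimum and maximum of every coordinate over it. Thus, if the subproblem is feasible, a revealed frame contains an optimal outcome.

By Markov's inequality, the first $\lfloor h/8\rfloor$ subproblems reveal all of $I_1,\dots,I_h$ with probability at most $1/4$. Otherwise, any output equals $s$ with conditional probability at most $1/12$. The method therefore stops this early with probability at most $1/3$. Its expected number of subproblems, averaged over the instances, is at least $h/12$. ∎

### 5.4 The exponent must grow with $p$

**Theorem 4** *Let $p\ge15$ and $q=\lfloor(p-1)/2\rfloor$. No exact method with box subproblems solves only $O(\Phi_{q-6}(\kappa(y^*)))$ subproblems in expectation on all tie-free instances.*

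*Proof* We use $2q+1$ coordinates, the last being $k$. If $p$ is even, the remaining coordinate is set to zero. Let $h$ be large, $\mu=2^h$, $M=2\mu$ and $Z=\{1,\dots,\mu\}^q$.

**The instance.** A *tile* is a product of $q$ dyadic subintervals of $\{1,\dots,\mu\}$ that contains exactly $\mu$ points. Tiles have $\sigma=\binom{h+q-1}{q-1}$ shapes, and those of one shape partition $Z$ into $n=\mu^{q-1}$ parts. Choose each tile independently with probability $\rho=qh/\sigma=\Theta(h^{2-q})$.

Put $s=\lceil q\log h\rceil$, $V=\{1,\dots,\mu\}^{2q}$ and $c(z)=(z,(\mu+1)\mathbf 1-z)$ for $z\in Z$. For $v\in V$, let $B(v)=\{z\in Z:v\le c(z)\}$. This is a box in $Z$, possibly empty. Define
$$A=\{v\in V:\ |B(v)|\le\mu/2^s\ \text{ or }\ B(v)\text{ lies in a chosen tile}\},$$
$$\mathcal Y=(A\times\{0\})\ \cup\ (c(Z)\times\{2\})\ \cup\ \{y^\circ\},\qquad y^\circ=(0,\mu+1,\dots,\mu+1,1).$$

The set $A$ is upward closed in $V$, and it contains $c(Z)$ for large $h$. The outcome $y^\circ$ is nondominated because of its first coordinate. So $y^*=y^\circ$ and the instance is tie-free. The outcomes dominating $(c(z),2)$ are exactly the $(v,0)$ with $v\in A$ and $z\in B(v)$. By Lemma 1(a), the method can stop only when the sets $B(v)$ of the returned outcomes $(v,0)$ cover $Z$.

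**A short proof usually exists.** Call the instance *good* if the chosen tiles cover $Z$ and number at most $4qhn$. The first condition fails with probability at most $\mu^qe^{-qh}=o(1)$. The second fails with probability at most $1/4$. So the instance is good with probability at least $2/3$.

On a good instance, cover $\Gamma_{y^*}$ as follows.

- The part outside $V\times\{2\}$ has no outcome and is a union of $O(1)$ boxes.
- The points $(v,2)$ with $v_j+v_{q+j}\le\mu$ for some $j\le q$ are covered by $q\mu$ boxes without outcomes, one for each $j$ and each value of $v_j$.
- Every other $v\in V$ satisfies $v\ge c(z)$ for $z=(v_1,\dots,v_q)$. This $z$ lies in a chosen tile, which equals $B(v')$ for some $v'\in A$. Then $(v,2)$ lies in the void box $[(v',2),(M-1)\mathbf 1]$. One such box per chosen tile suffices.

Hence $\kappa(y^*)=O(hn)$ and $\Phi_{q-6}(\kappa(y^*))=O(nh^{q-4})$.

**Finding a proof takes longer.** A box subproblem can be answered with at most $h+1$ membership tests in $A$. Only the layer $V\times\{0\}$ is unknown. If the box meets this layer, test the upper corner of the intersection. If that corner is not in $A$, the intersection has no outcome. Otherwise the corner is optimal in the layer, unless the objective minimizes one of the first $2q$ coordinates. In that case, bisect along this coordinate with the others held at their upper bounds. Every returned outcome $(v,0)$ has then been tested.

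A test with $|B(v)|\le\mu/2^s$ needs no information about the tiles. Otherwise, at most $s^q$ tiles contain $B(v)$. Indeed, let $2^{t_j}$ be the length of the smallest dyadic interval containing its $j$th side. Then $\sum_jt_j>h-s$. A tile containing $B(v)$ is determined by its shape, and its $j$th side has length $2^{t_j+i}$ with $0\le i<s$. We answer the test by revealing which of these tiles are chosen.

Each newly revealed tile is chosen with conditional probability $\rho$. For every returned $(v,0)$, the set $B(v)$ has at most $\mu/2^s$ points or lies in a revealed chosen tile. After $t$ subproblems, the union of these sets therefore has expected size at most
$$t\mu\bigl(2^{-s}+(h+1)s^q\rho\bigr)=O(t\mu h^{3-q}\log^qh).$$
For a suitable $t=\Theta(nh^{q-3}/\log^qh)$, this is at most $n\mu/4=|Z|/4$. So the method stops within $t$ subproblems with probability at most $1/4$.

On some good instance this probability is at most $3/8$. There the expected number of subproblems is at least $5t/8$. Since $t/(nh^{q-4})\to\infty$, the theorem follows. ∎

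## 6 Conclusion

For a fixed number of integer-valued objectives, exhaustive search for a nadir value can be replaced by a search whose effort is nearly linear in the length of the shortest proof. The guarantee holds on every instance for proving the exact upper bound, and on tie-free instances for termination. With box subproblems, the factor $L$ cannot be removed. For $p\ge15$, the best exponent of the remaining logarithm lies between $\lfloor(p-1)/2\rfloor-6$ and $6p+1$.

Our results count subproblems, and we report no computational experiments. Determining the exact exponent, and testing the rounding rule inside existing nadir algorithms, remain open.
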